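# Sample Complexity of Goal-Reaching with Recoverable Mistakes: Temporal Abstraction without Given Sub-Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal abstraction is meant to make a long task almost as cheap to learn as a short one. We prove a guarantee of this kind with no given sub-goals and no repeated structure. We consider tabular goal-reaching tasks with a fixed start, $S$ states, $A$ actions and optimal time-to-goal at most $H$. The learner knows a number $R$ such that no action lasts longer than $R$ and no transition changes the optimal time-to-goal by more than $R$. Transitions may be irreversible. We bound the *overhead*, which is the total time spent beyond $1+\epsilon$ times the optimum.

For deterministic transitions, an agent that builds its own $L$-level hierarchy has overhead $O(R(5RL/\epsilon)^{L-1}SAH^{1/L})$. For fixed $R$ and $\epsilon$, a suitable depth gives $SAH^{o(1)}$. For stochastic transitions with at most $b$ successors, a second algorithm has overhead $\tilde O(S\sqrt{AbRH}+SAbR^3/\epsilon^2)$ with high probability. Under mild size conditions we prove a lower bound of $\Omega(SAR)$, which becomes $\Omega(SAH)$ when mistakes are unrestricted. Whether the factor $\sqrt H$ is necessary in the stochastic case remains open.

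## 1 Motivation

Hierarchical Reinforcement Learning (HRL) offers two kinds of savings. State abstraction lets one low-level policy serve many parts of a task. Temporal abstraction cuts a long horizon into short ones. Robert, Pike-Burke and Faisal [1] study both through a lower bound for goal-conditioned hierarchies. In their bound, the horizon $H=H_lH_h$ gives way to the separate horizons $H_l$ and $H_h$ of the two levels. This suggests that two balanced levels could replace $H$ by $H^{1/2}$, and that $L$ levels could replace it by $H^{1/L}$. They leave open whether an algorithm achieves such gains, how the levels interact, and how to design the sub-goals.

Some assumption is needed. In a combination lock, each wrong guess undoes all progress, and every learner spends order $SAH$ steps. Most mazes are different: the route is long, but a wrong turn adds little to it. We ask whether this property alone allows an agent to escape the factor $H$.

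Our contributions are the following. Throughout, $R$ is a known bound on the duration of an action and on the effect of one transition on the optimal time-to-goal.

- For deterministic tasks, we give an $L$-level algorithm whose overhead depends on the horizon through $H^{1/L}$, at a price of $O(RL/\epsilon)$ per level (Theorem 3.1). It constructs its own sub-goals and is compared with the unrestricted optimal policy.
- For stochastic tasks with at most $b$ successors per action, we reduce the dependence on the horizon to $\sqrt H$ (Theorem 3.2).
- We give a lower bound of order $SAR$ under mild size conditions (Theorem 3.3). For fixed $R$ and $\epsilon$, it matches the deterministic bound up to $H^{o(1)}$.

To our knowledge, these are the first bounds sublinear in $H$ that follow from cheap mistakes alone.

## 2 Background

Analyses of HRL usually take the hierarchy as input, in the form of options [2, 3], equivalent sub-MDPs [4], or a state decomposition with sub-goals [1, 5]. Jonsson et al. [5] learn both levels in parallel and remove the number of high-level states from the sample complexity. Their bounds remain polynomial in the full horizon $H_lH_h$.

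Guarantees for flat learners contain an additive cost of order at least $SAH$. The regret bound of [6] for stochastic shortest paths has the term $HS^2A$. The sharpest result of this type that we know is that of Zamir, Zurek and Chen [7] for average reward. Its additive term is $bSA$ times the bias span, the analogue of $H$, even for deterministic transitions. Local quantities related to our $R$ appear in [8, 9], where they improve the leading term while the global horizon or diameter remains elsewhere in the bound. Horizon-free results [10] count episodes, and each episode still contains $H$ steps.

For deterministic goal-reaching, Koenig and Simmons [11] give the classical $O(SAH)$ bound for Q-learning. Sturtevant and Bulitko [12] show that local value updates can force many revisits even on simple maps. Undirected and Eulerian graphs can be explored in linear time, and the cost for other directed graphs has been studied in terms of their distance from being Eulerian [13]. Those methods traverse every edge. In our setting this can take $\Omega(SAH)$ steps (Sec. 2.4).

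Our assumption is a version of the recoverability condition from imitation learning [14], used here without an expert. The algorithms borrow optimistic value estimates from LRTA* [15] and R-max [16]. Passing lower bounds between neighbouring states is also the idea behind bidirectional pathmax [17].

### 2.1 Goal-Reaching Markov Decision Process

An MDP has $S$ states, $A$ actions, a start state $s_0$, a goal $g\ne s_0$ and an unknown transition kernel $P$. Action $a$ in state $s$ has a fixed integer duration $c(s,a)\ge1$, which is observed when it is played. Every episode begins at $s_0$ and ends on reaching $g$. There are no other resets.

Let $V^*(s)$ be the least expected time needed to reach $g$ from $s$. Then $V^*(g)=0$, and for $s\neq g$,

$$V^*(s)=\min_a\Big\{c(s,a)+\sum_{s'}P(s'|s,a)V^*(s')\Big\}.$$

The *horizon* is an integer $H$ with $V^*(s)\le H$ for all $s$. When transitions are deterministic, $f(s,a)$ denotes the successor.

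### 2.2 Recoverable MDPs

**Definition 2.1.** Let $R\ge1$ be an integer. An MDP is *$R$-recoverable* if, for all $s\ne g$ and all $a$, we have $c(s,a)\le R$ and

$$|V^*(s')-V^*(s)|\le R\qquad\text{whenever }P(s'|s,a)>0.$$

For deterministic transitions with unit durations, this says only that no move takes the agent more than $R$ steps further from the goal. The agent need not be able to undo the move, or ever to return to $s$. With unit durations, every MDP is $H$-recoverable.

### 2.3 Measuring Sample Complexity

Let $\tau_e$ be the duration of episode $e$, and let $\epsilon\in(0,1]$.

**Definition 2.2.** A learner has *overhead at most $B$ at accuracy $\epsilon$* if

$$\sum_{e=1}^n\tau_e\le(1+\epsilon)\,nV^*(s_0)+B\qquad\text{for all }n\ge1.$$

Elapsed time is at least the number of sampled transitions. Taking $n=1$ bounds the time needed to find the goal. Once the total time exceeds $3B/\epsilon$, the average episode lasts at most $(1+2\epsilon)V^*(s_0)$. This criterion counts time and relative error, whereas [1] counts episodes and additive error. We do not use the bound of [1] or claim to match it.

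### 2.4 Running Example

The $n$-rooms mazes of [1] are $2$-recoverable at every size. A move succeeds with probability $4/5$, so an agent heading for a cell reduces its distance to that cell by at least $3/5$ per step in expectation. A neighbouring cell is therefore reached in expected time at most $5/3$.

Irreversible moves are harder to handle. Suppose a corridor of length $H-1$ leads from $s_0$ to $g$. A one-way side lane of length $H/4$ leads from $s_0$ into a shallow tree with $\Theta(S)$ leaves. Every state of the lane and tree has an action leading to $s_0$, and at the leaves all actions do so. All these states have value $H$, so $R=1$.

R-max regards each leaf action as a possible short cut to the goal. It tests them all, at a total cost of $\Theta(SAH)$. Yet one observation rules them out. If the root of the tree has an action leading to $s_0$, its value is at least $V^*(s_0)-R$, so walking $H/4$ steps to reach it cannot pay. An efficient learner must chain such inferences at every scale, although each one loses $R$ in accuracy.

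## 3 Bounds on the Sample Complexity

**Theorem 3.1.** *Let $L\ge2$ be an integer and $\epsilon\in(0,1]$. In every deterministic $R$-recoverable MDP with horizon $H$, Algorithm 1, given $R$, $H$, $L$ and $\epsilon$, completes every episode and satisfies*

$$\sum_{e\ge1}\big(\tau_e-(1+\epsilon)V^*(s_0)\big)_+\ \le\ B_L:=30R\Big(\frac{5RL}{\epsilon}\Big)^{L-1}SA\,H^{1/L}.\tag{1}$$

In particular, its overhead is at most $B_L$. For fixed $R$ and $\epsilon$, choosing $L=\lceil\sqrt{\ln H}\rceil+2$ gives $B_L=SAH^{o(1)}$.

An episode longer than $(1+2\epsilon)V^*(s_0)$ contributes at least $\epsilon\tau_e/3$ to (1). All such episodes together therefore take at most $3B_L/\epsilon$ time, which is a PAC-type guarantee.

**Sketch of the proof.** The full argument is in Appendix A.1.

(i) The agent keeps potentials $u_1\le\dots\le u_L$. A level-$i$ option decreases $u_{i+1}-u_i$ at every step, so its duration is paid for by earlier increases of $u_{i+1}$ along the agent's path.

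(ii) Between two options, $u_{i+1}$ can increase gradually or by a jump. Gradual increases are charged to time spent on lower levels.

(iii) A jump propagates backwards to the last $H^{i/L}$ states of the preceding option. While level $i$ is in use, $u_{i+1}$ is of order at most $H^{(i+1)/L}$, up to factors independent of $H$. Since potentials never decrease, the jumps add up to order $SH^{1/L}$.

**Theorem 3.2.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Consider an $R$-recoverable MDP with horizon $H$ in which every state-action pair has at most $b$ successors. With probability at least $1-\delta$, Algorithm 2, given $R$, $b$, $\epsilon$ and $\delta$, has overhead at accuracy $\epsilon$ of order*

$$S\sqrt{AbRH}+\frac{SAR^3}{\epsilon^2}\Big(b+\ln\frac{2SA}{\delta}\Big).\tag{2}$$

**Theorem 3.3.** *Let $S\ge32$, $A\ge3$, $1\le R\le S/16$ and $H\ge\max\{R,4\log_2S\}$. For every learner there is a deterministic $R$-recoverable MDP with unit durations, at most $S$ states, $A$ actions and horizon $H$, on which*

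$$\mathbb E[\tau_1]-2V^*(s_0)\ge SAR/200.$$

These two theorems are proved in Appendices A.2 and A.3. Taking $R=H$ in Theorem 3.3 recovers the familiar $\Omega(SAH)$ barrier.

### 3.1 Interpretation of the Bounds

**Temporal abstraction.** The factor $H$ in the flat bounds combines the length of the task with the cost of a mistake. Theorems 3.1 and 3.3 separate the two in deterministic tasks. The cost of a mistake must be paid, while the length enters only sub-polynomially. For example, with bounded $R$, a goal in an unknown directed graph is found in $S^{1+o(1)}A$ moves. The unrestricted worst case is of order $S^2A$.

**Interaction between levels.** One step on a lower level can undo several steps of progress on the level above. This is why each level multiplies (1) by $O(RL/\epsilon)$. The bound thus favours deeper hierarchies as the horizon grows and as mistakes become cheaper.

**Sub-goals.** The sub-goals of level $i$ are the zeros of $u_i$. These sets are nested and are computed from experience. If reliable low-level skills with fixed outcomes and durations are already available, they can serve as the actions in Theorem 3.1.

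**Noise.** On the $n$-rooms mazes, at fixed accuracy, (2) is $\tilde O(S\sqrt H)$ even when no two rooms are alike.

## 4 Algorithms

### 4.1 A Self-Built Hierarchy for Deterministic Tasks

We may assume $H\le SR$, because a shortest path repeats no state. Set

$$\Delta=\lceil L/\epsilon\rceil,\qquad\lambda_i=i\ \ (1\le i<L),\qquad\lambda_L=L-1+\Delta,\qquad C=2R\lambda_L,$$

$$k_i=\lceil H^{i/L}\rceil,\qquad r_i=2Ck_i\qquad(1\le i\le L).$$

For bookkeeping, the agent prefixes each episode with a fixed *lead-in* of $H$ fictitious states. Every action moves one state along it in unit time, and the last state leads to $s_0$. The lead-in is simulated and does not count towards $\tau_e$.

A pair $(s,a)$ is *tried* once it has been played. Lead-in pairs count as tried from the start. A state is *closed* if it is not the goal and all its actions are tried. Otherwise it is *open*. For $1\le i\le L$, let $u_i$ be the least non-negative function satisfying

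$$u_i(s)\ge\min_a\{\lambda_ic(s,a)+u_i(f(s,a))\}\qquad\text{for every closed }s,\tag{B}$$

$$u_i(s)\ge\lambda_ic(s,a)-C+u_i(f(s,a))\qquad\text{for every tried }(s,a).\tag{F}$$

Constraint (B) is the usual Bellman inequality. Constraint (F) expresses recoverability: no untried action can be much better than a tried one.

For $1\le i<L$, the **level-$i$ option** acts as follows until it reaches a state where $u_i=0$.

- If (F) holds with equality for $u_i$ and some tried action at the current state, it plays that action. We call this a *forced* step.
- Otherwise the state is closed, and it plays an action minimising $\lambda_{i+1}c(s,a)+u_{i+1}(f(s,a))$. We call this a *free* step.

Thus $u_i$ decides where to commit to a known action, even if untried ones remain. The potential one level up makes all other choices.

> **Algorithm 1.** In each episode:
>
> 1. Run the level-$(L-1)$ option from the first lead-in state.
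> 2. While the current state $s$ is not $g$, apply the first rule that fits:
>    - (a) If $u_i(s)\ge r_i$ for some $i<L$, run the option of the largest such level.
>    - (b) If $s$ is open, play an untried action and update $u_1,\dots,u_L$.
>    - (c) Otherwise, play an action minimising $c(s,a)+u_1(f(s,a))$.

The single steps in (b) and (c) form level $0$, so there are $L$ levels. The potentials are non-decreasing integers bounded by $CH$, and can be maintained in time polynomial in $S,A,R,L$ and $1/\epsilon$.

### 4.2 Stochastic Tasks

A stochastic transition cannot be repeated at will, so forced steps are unavailable. We use a single potential and propagate it in both directions. Set

$$\eta=\epsilon/6,\qquad\nu=\big\lceil2(R/\eta)^2\,(b+\ln(2SA/\delta))\big\rceil.$$

A non-goal state is now *closed* once each of its actions has been played $\nu$ times. Let $\hat P(\cdot|s,a)$ be the empirical distribution of the first $\nu$ outcomes. Let $G$ be the undirected graph on the visited states with an edge for every observed transition. Let $U$ be the least non-negative function satisfying

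$$|U(s)-U(s')|\le R\qquad\text{for every edge }\{s,s'\}\text{ of }G,\tag{3}$$

$$U(s)\ge\min_a\Big\{c(s,a)-\eta+\sum_{s'}\hat P(s'|s,a)U(s')\Big\}\qquad\text{for every closed }s.\tag{4}$$

If there is no solution, set $U=0$.

> **Algorithm 2.** At an open state, play a least-played action. At a closed state, play an action attaining the minimum in (4). Recompute $U$ whenever $G$ gains an edge or a state becomes closed.

## 5 Conclusion

When mistakes are cheap, the cost of learning to reach a goal is sublinear in the horizon. In deterministic tasks, $L$ self-built levels achieve the exponent $1/L$ that the usual argument for temporal abstraction suggests.

We have not obtained this exponent for stochastic tasks. There, a gap of $\sqrt H$ remains between Theorems 3.2 and 3.3, even for fixed $A$, $R$, $b$ and $\epsilon$. We also do not know whether the price per level in (1) is necessary. It is large, so the advantage of deep hierarchies shown here is asymptotic. All results are tabular, and assume a fixed start state and a known $R$.

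## References

[1] A. Robert, C. Pike-Burke, A. A. Faisal. Sample complexity of goal-conditioned hierarchical reinforcement learning. *NeurIPS*, 2023.

[2] R. S. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 1999.

[3] R. Fruit, A. Lazaric. Exploration-exploitation in MDPs with options. *AISTATS*, 2017.

[4] Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, S. Singh. On efficiency in hierarchical reinforcement learning. *NeurIPS*, 2020.

[5] A. Jonsson, E. Kaufmann, G. Tedeschi, L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.

[6] J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko, A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021.

[7] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

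[8] A. Zanette, E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.

[9] H. Bourel, O.-A. Maillard, M. S. Talebi. Tightening exploration in upper confidence reinforcement learning. *ICML*, 2020.

[10] Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.

[11] S. Koenig, R. G. Simmons. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning*, 22, 1996.

[12] N. R. Sturtevant, V. Bulitko. Scrubbing during learning in real-time heuristic search. *JAIR*, 57, 2016.

[13] S. Albers, M. R. Henzinger. Exploring unknown environments. *SIAM Journal on Computing*, 29, 2000.

[14] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

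[15] R. E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42, 1990.

[16] R. I. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3, 2002.

[17] A. Felner, U. Zahavi, R. Holte, J. Schaeffer, N. Sturtevant, Z. Zhang. Inconsistent heuristics in theory and practice. *Artificial Intelligence*, 175, 2011.

[18] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

## A Appendix

### A.1 Proof of Theorem 3.1

Including the lead-in, there are at most $S+H\le2SR$ states. The extended MDP is still $R$-recoverable and has $V^*\le2H$. Write

$$K=H^{1/L},\qquad Z=8SRK,\qquad\Delta_i=\lambda_{i+1}-\lambda_i,\qquad w_i=u_{i+1}-u_i.$$

Thus $\Delta_i=1$ for $i\le L-2$, and $\Delta_{L-1}=\Delta$.

**Lemma A.1.** *The potentials exist and are integer-valued. They never decrease over time, and $u_i\le u_{i+1}$ and $u_i\le\lambda_iV^*$. If $u_i(s)>0$, then (B) or (F) holds with equality at $s$. If $u_i(s)=0$, then $s$ is open.*

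*Proof.* The function $\lambda_iV^*$ satisfies (B) by the Bellman equation. It satisfies (F) because

$$\lambda_i\big(c(s,a)+V^*(f(s,a))-V^*(s)\big)\le2R\lambda_i\le C.$$

Consider the monotone map that replaces $u(s)$ by the maximum of $0$ and all right-hand sides of the constraints at $s$. Its iterates from $0$ are integer-valued and non-decreasing, and lie below every non-negative solution. They therefore reach a fixed point, which is the least solution. This gives existence, the upper bound and the claim about equality.

Constraints are only added over time, so $u_i$ never decreases. The function $u_{i+1}$ satisfies the constraints for $u_i$, so $u_i\le u_{i+1}$. Finally, (B) gives $u_i(s)\ge1$ at a closed state. ∎

In particular, $u_i(g)=0$ and $u_L\le2\lambda_LH\le CH<r_L$ everywhere.

A *run* is one execution of an option. The run in line 1 is the *opening* run, and runs in rule (a) are *triggered*. Potentials do not change during a run. By the choice of the largest level, a triggered level-$i$ run starts at a state $x$ with

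$$u_i(x)\ge r_i\qquad\text{and}\qquad u_{i+1}(x)<r_{i+1}.\tag{5}$$

**Lemma A.2.** *In a level-$i$ run, a step of duration $c$ decreases $w_i$ by at least $\Delta_ic$ and decreases $u_i$ by at most $\lambda_iR$. The run terminates, repeats no state, and has at least $k_i$ steps.*

*Proof.* Let the step go from $s$ to $s'$. Put $\chi=1$ if it is forced and $\chi=0$ if it is free. We claim that

$$u_i(s)-u_i(s')\le\lambda_ic-C\chi,\qquad u_{i+1}(s)-u_{i+1}(s')\ge\lambda_{i+1}c-C\chi.$$

For a forced step, the first relation is the assumed equality and the second is (F) for $u_{i+1}$. For a free step, (B) holds with equality for $u_i$, which gives the first relation for every action. The second is (B) for $u_{i+1}$ at its minimising action.

The first relation bounds the decrease of $u_i$. Subtracting it from the second bounds the decrease of $w_i$. Since $w_i\ge0$ falls by at least one per step, the run terminates without repeating a state.

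A triggered run has at least $r_i/(\lambda_iR)\ge k_i$ steps. The opening run crosses the $H$ closed lead-in states, and $H\ge k_{L-1}$. ∎

Fix a finite initial part of the execution that does not end in the middle of a run. Let $T_{i,e}$ be the time it spends on level $i$ in episode $e$, excluding the lead-in. Put $X_{i,e}=\sum_{j=0}^iT_{j,e}$ and $X_i=\sum_eX_{i,e}$.

**Lemma A.3.** *For $1\le i\le L-1$, there are numbers $J_{i,e}\ge0$ with $\sum_eJ_{i,e}\le CZ$ such that, in every episode,*

$$\Delta_iT_{i,e}\le CX_{i-1,e}+J_{i,e}+\mathbb 1\{i=L-1\}\,\lambda_LV^*(s_0).\tag{6}$$

*Proof.* Write $k=k_i$. List the runs of level at least $i$ in episode $e$ as $\rho_0,\rho_1,\dots$, where $\rho_0$ is the opening run. Let $\rho_j$ start at $x_j$ and have duration $d_j$, including the lead-in when $j=0$. A superscript $j$ indicates a potential as it stands during $\rho_j$.

The *tail* of $\rho_j$ consists of its last $k$ states. These exist and are distinct by Lemma A.2. Let $m_j$ be the maximum of $u^j_{i+1}$ on the tail, and define the *credit* $\phi_j=(m_j-Ck)_+$.

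**Step 1: higher-level runs have no credit.** Suppose $\rho_j$ has level $\ell>i$. It ends with $u_\ell=0$, so by Lemma A.2 every tail state $z$ satisfies

$$u^j_{i+1}(z)\le u^j_\ell(z)\le\lambda_\ell Rk\le Ck.$$

Hence $\phi_j=0$.

**Step 2: a level-$i$ run pays for its duration and its credit.** We show that

$$\Delta_id_j+\phi_j\le w_i^j(x_j).\tag{7}$$

Lemma A.2 gives $\Delta_id_j\le w^j_i(x_j)$, which settles the case $\phi_j=0$. Otherwise, let $z$ be a tail state attaining $m_j$. The run reaches $z$ after time at least $d_j-Rk$, and $u^j_i(z)\le\lambda_iRk$. Therefore

$$\Delta_i(d_j-Rk)\le w_i^j(x_j)-w_i^j(z)\le w_i^j(x_j)-m_j+\lambda_iRk.$$

Since $(\Delta_i+\lambda_i)R=\lambda_{i+1}R\le C$, this gives (7).

**Step 3: the start of a triggered run.** Let $j\ge1$ and suppose $\rho_j$ has level $i$. Let $t_j$ be the time between the end of $\rho_{j-1}$ and the start of $\rho_j$. All of it is spent on levels below $i$. Define the *jump*

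$$I_j=\big(u_{i+1}^j(x_j)-C(k+t_j)-m_{j-1}\big)_+.$$

By (5), $u_i^j(x_j)\ge2Ck$. Hence

$$w_i^j(x_j)\le m_{j-1}+I_j+C(k+t_j)-2Ck\le\phi_{j-1}+I_j+Ct_j.\tag{8}$$

**Step 4: the sum of the jumps.** Suppose $I_j>0$, and let $z$ lie in the tail of $\rho_{j-1}$. The agent walked from $z$ to $x_j$ in at most $k+t_j$ steps. Every pair on this walk is tried by the time $\rho_j$ starts. Applying (F) along the walk gives

$$u_{i+1}^j(z)\ge u_{i+1}^j(x_j)-C(k+t_j)=m_{j-1}+I_j.$$

We also have $u^{j-1}_{i+1}(z)\le m_{j-1}$, and $m_{j-1}+I_j<r_{i+1}$ by (5). There are $k$ distinct such states $z$. It follows that

$$\Psi=\sum_s\min\{u_{i+1}(s),r_{i+1}\}$$

increases by at least $kI_j$ between $\rho_{j-1}$ and $\rho_j$.

These time intervals are disjoint, within and across episodes. Moreover, $\Psi$ never decreases and lies in $[0,2SRr_{i+1}]$. Let $J_{i,e}$ be the sum of the jumps in episode $e$. Using $k_{i+1}/k_i\le2K$, we obtain

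$$\sum_eJ_{i,e}\le\frac{2SR\cdot2Ck_{i+1}}{k_i}\le8SRCK=CZ.$$

**Step 5: telescoping.** For a level-$i$ run with $j\ge1$, (7) and (8) give

$$\Delta_id_j\le\phi_{j-1}-\phi_j+I_j+Ct_j.$$

For a higher-level run with $j\ge1$, Step 1 gives $0\le\phi_{j-1}-\phi_j$. Summing over $j\geq1$ yields

$$\Delta_i\sum_{j\ge1:\ \rho_j\text{ of level }i}d_j\ \le\ \phi_0+J_{i,e}+CX_{i-1,e}.$$

If $i<L-1$, then $\phi_0=0$ by Step 1, and (6) follows.

If $i=L-1$, we must add the opening run. Each potential $u_\ell$ falls by exactly $\lambda_\ell$ per lead-in step. By Lemma A.1,

$$w^0_{L-1}(x_0)=\Delta H+w^0_{L-1}(s_0)\le\Delta H+\lambda_LV^*(s_0).$$

Then (7) gives $\Delta(d_0-H)+\phi_0\le\lambda_LV^*(s_0)$. As $d_0-H$ is the real duration of the opening run, (6) follows again. ∎

**Level 0.** Rule (b) is used at most $SA$ times, each for time at most $R$. A step of rule (c) starts with $u_1<r_1$ and, by (B), decreases $u_1$ by at least its duration. A maximal sequence of consecutive (c)-steps therefore lasts less than $r_1\le4CK$.

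Each episode begins with a run, and every run ends at an open state. So every such sequence directly follows a (b)-step. This gives $X_0\le SA(R+4CK)$. Since $\lambda_L\ge3$, we have $C\ge6R$, and hence

$$X_0+Z\le SAK(4C+9R)\le6SAK(C+1).$$

**Intermediate levels.** For $1\le i\le L-2$, summing (6) over episodes gives $X_i-X_{i-1}\le C(X_{i-1}+Z)$. Equivalently, $X_i+Z\le(C+1)(X_{i-1}+Z)$. Therefore

$$X_{L-2}+Z\le6SAK(C+1)^{L-1}.\tag{9}$$

**Top level.** We have $\lambda_L/\Delta\le1+\epsilon$, so $C/\Delta\le4R$. For $i=L-1$, (6) gives

$$X_{L-1,e}-(1+\epsilon)V^*(s_0)\le(1+4R)X_{L-2,e}+J_{L-1,e}/\Delta.$$

The right-hand side is non-negative. By (9), its sum over episodes is at most

$$5R(X_{L-2}+Z)\le30R\,SAK(C+1)^{L-1}.$$

Finally, $\lambda_L\le2L/\epsilon$ gives $C+1\le5RL/\epsilon$, so this sum is at most $B_L$.

The bound holds for every initial part of the execution that does not end inside a run, and every run is finite. Hence every episode ends. A completed episode has $X_{L-1,e}=\tau_e$, which proves (1). ∎

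### A.2 Proof of Theorem 3.2

**Optimism.** The empirical distribution $\hat p$ of $\nu$ independent samples from a distribution $p$ on at most $b$ points satisfies $\Pr(\|\hat p-p\|_1\ge\alpha)\le2^be^{-\nu\alpha^2/2}$ [18]. Draw the first $\nu$ outcomes of each pair in advance. With probability at least $1-\delta/2$,

$$\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\eta/R\qquad\text{for all }(s,a).\tag{10}$$

Assume (10). The function $V^*-V^*(s)$ lies in $[-R,R]$ on the successors of $s$, so its means under $\hat P$ and $P$ differ by at most $\eta$. Hence $V^*$ satisfies (3) and (4).

Write (3) as the pair of constraints $U(s)\ge U(s')-R$ and $U(s')\ge U(s)-R$. Monotone iteration from $0$ then converges to the least solution, and $U\le V^*$. Constraints are only added, so $U$ never decreases.

Number the steps consecutively across episodes. Step $t$ goes from $s_t$ to $s'_t$ and has duration $c_t$. Let $U_t$ and $G_t$ be the potential and graph before it. Each $G_t$ is connected, because every episode starts at $s_0$. Call $t$ an *update* if it adds an edge or closes a state. There are at most $2SAb$ updates.

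**The sum of the jumps.** Let $D_t=U_{t+1}(s_t)-U_t(s_t)\ge0$, which vanishes unless $t$ is an update. We claim that

$$\sum_s\big(U_{t+1}(s)-U_t(s)\big)\ge\frac{D_t^2}{4R}.\tag{11}$$

If $D_t\le R$, the term $s=s_t$ suffices. Suppose $D_t>R$.

The function $U_{t+1}$ vanishes at some vertex of $G_{t+1}$. Otherwise, subtracting a constant on these vertices would give a smaller solution. By (3), that vertex is at distance at least $D_t/R>1$ from $s_t$. It is therefore not $s'_t$, so it belongs to $G_t$, where its distance from $s_t$ is no smaller.

Thus $G_t$ has a vertex at each integer distance $j\le D_t/R$ from $s_t$. Both potentials satisfy (3) on $G_t$, so the potential at such a vertex rises by at least $D_t-2Rj$. Since $\sum_{j\ge0}(D_t-2Rj)_+\ge D_t^2/(4R)$, this proves (11).

As $0\le U\le H$, summing (11) gives $\sum_tD_t^2\le4RSH$. By the Cauchy–Schwarz inequality,

$$\sum_tD_t\le\sqrt{2SAb\cdot4RSH}=S\sqrt{8AbRH}.\tag{12}$$

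**Drift.** Let $\xi_t$ be $U_t(s'_t)-U_t(s_t)$ clipped to $[-R,R]$. Let $\mu_t$ be its conditional mean given the history and the action at step $t$.

If $s_t$ is closed, every sampled successor is adjacent or equal to $s_t$ in $G_t$, so clipping has no effect under $\hat P$. By (4), the mean of the clipped increment under $\hat P$ is at most $\eta-c_t$. By (10), $c_t+\mu_t\le2\eta$.

If $s_t$ is open, then $c_t+\mu_t\le2R$. There are at most $SA\nu$ such steps.

Let $M_T=\sum_{t\le T}(\xi_t-\mu_t)$. Whether or not (10) holds, Hoeffding's lemma shows that $\exp(\theta M_T-\theta^2R^2T/2)$ is a supermartingale. Take $\theta=2\eta/R^2$ and apply Ville's maximal inequality. With probability at least $1-\delta/2$, for all $T$,

$$M_T\le\eta T+\frac{R^2}{2\eta}\ln\frac2\delta.$$

Put $\Gamma_T=\sum_{t\le T}c_t\ge T$. On the intersection of this event with (10),

$$\sum_{t\le T}\xi_t\le-(1-3\eta)\Gamma_T+2RSA\nu+\frac{R^2}{2\eta}\ln\frac2\delta.\tag{13}$$

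**Telescoping.** If $t$ is not an update, then $U_{t+1}(s'_t)-U_t(s_t)=\xi_t$. If it is, (3) for $U_{t+1}$ gives

$$U_{t+1}(s'_t)-U_t(s_t)\le D_t+R\le\xi_t+D_t+2R.$$

Within each complete or partial episode, the left-hand sides telescope to at least $-V^*(s_0)$, because $0\le U\le V^*$. Suppose the first $T$ steps involve $n$ episodes. Then

$$-nV^*(s_0)\le\sum_{t\le T}\xi_t+\sum_tD_t+4RSAb.$$

Inserting (12) and (13) gives

$$(1-3\eta)\Gamma_T\le nV^*(s_0)+S\sqrt{8AbRH}+2RSA\nu+4RSAb+\frac{R^2}{2\eta}\ln\frac2\delta.$$

This holds for every $T$, so every episode ends. Since $(1-3\eta)^{-1}=(1-\epsilon/2)^{-1}\le1+\epsilon$, substituting $\nu$ and $\eta$ gives (2). ∎

### A.3 Proof of Theorem 3.3

We adapt the standard construction with one hidden action. Set

$$q=\lfloor\log_2(S/8)\rfloor\ge2,\qquad m=\lceil R/2\rceil,\qquad j=\lceil\log_2m\rceil.$$

Since $m\le S/16<2^q$, we have $j\le q$.

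**The instance.** Take a complete binary tree of depth $q$ with root $s_0$. Every non-root node has an action leading to its parent. Every internal node has one action for each child, and its remaining actions are self-loops.

Group the leaves by subtrees of height $j$. For each such subtree, add a one-way corridor of $m$ states that ends by entering the root of that subtree. The $A-1$ remaining actions of each leaf are *candidates*. They enter the corridor of the leaf's subtree, except for one candidate in the whole tree, chosen uniformly at random, which leads to $g$. The number of candidates is

$$N=2^q(A-1)\ge SA/24.$$

**Its parameters.** There are at most $3\cdot2^q\le S$ states. We have $V^*(s_0)=q+1$ and $\max_sV^*(s)\le m+2q+1\le H$.

Every transition other than the one into $g$ lies on a cycle of length at most $m+1+j\le2m\le R+1$. It can therefore increase $V^*$ by at most $R$. No transition decreases $V^*$ by more than one, so the MDP is $R$-recoverable.

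**The cost of learning.** Fix the learner's random bits. Until it succeeds, its observations do not depend on which candidate is correct. It therefore tests the candidates in a fixed order. If it omits one, the expected duration is infinite. Otherwise it fails at least $(N-1)/2$ times in expectation.

Each failure costs $m+1$ steps to enter and cross a corridor. The episode also needs at least $q+1$ other steps. Using $m+1\ge2$ and $q+2\le2^q\le N/2$, we obtain

$$\mathbb E[\tau_1]-2V^*(s_0)\ge(m+1)\frac{N-1}{2}-(q+1)\ge(m+1)\frac{N-q-2}{2}\ge\frac{RN}{8}\ge\frac{SAR}{192}.$$

Averaging over the random bits shows that the bound holds for some fixed choice of the correct candidate. ∎
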